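# Global convergence of the non-monotone Barzilai–Borwein conjugate gradient method without bounded level sets or a Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi Hafshejani, Gaur, Hossain and Benkoczi proposed a non-monotone conjugate gradient method with Barzilai–Borwein trial steps and parameter $\beta_k=\omega\|g_k\|/\|d_{k-1}\|$. For a constant $\omega<1$, they proved that $\|g_k\|\to0$ if the level set is bounded and the gradient is Lipschitz continuous. We show that, for an objective bounded below, either assumption alone suffices, with no safeguard on the size of the Barzilai–Borwein step. With a bounded level set, $\omega$ may vary arbitrarily in $[0,1)$, so sufficient descent is not needed.

For trial steps bounded above, we then dispense with both assumptions. If the gradient flow is confined by Lyapunov functions with Lipschitz gradients, the iterates are bounded and $\|g_k\|\to0$ for $\omega\le1/2$. Both conclusions can fail for every $\omega\in(1/2,1)$. Finally, we prove convergence of the whole sequence, from every starting point, for matrix factorization and for non-negative matrix factorization in squared variables.

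## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable and bounded below. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient (CG) method for (1) has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The step size $\alpha_k$ usually comes from a line search. Grippo et al. [13] relaxed the Armijo test by comparing the new value with the largest of several recent values. Ahookhosh et al. [2] interpolated between the two tests:
$$f(x_k+\alpha_kd_k)\le R_k+\gamma\alpha_kg_k^Td_k,\qquad R_k=\eta_k\max_{0\le j\le m_k}f_{k-j}+(1-\eta_k)f_k,\tag{3}$$
where $\gamma\in(0,1)$ and $0\le m_k\le\min\{k,N\}$. Fathi Hafshejani et al. [10] combined (3) with the composite Barzilai–Borwein (BB) step of [4, 20] and a new parameter $\beta_k$. Their main theorem gives $\lim\|g_k\|=0$ when the initial level set is bounded and $g$ is Lipschitz continuous.

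Much more is known when the directions satisfy $g_k^Td_k\le-c\|g_k\|^2$ and $\|d_k\|\le C\|g_k\|$, and the trial steps lie in a compact subinterval of $(0,\infty)$. In that setting, convergence under a bounded level set alone goes back to [13], and under a Lipschitz gradient alone to Dai [8]. Complexity bounds of order $\epsilon^{-2}$ appear in [7, 11], and Gratton et al. [12] refined such bounds to $o(\epsilon^{-2})$.

For non-monotone proximal gradient methods, Kanzow and Mehlitz [17] removed the global Lipschitz condition. The most recent results on convergence of the whole sequence use the Kurdyka–Łojasiewicz property. They assume bounded iterates [23], a bounded level set [21], or a locally Lipschitz gradient and the existence of an accumulation point [14]. Josz [15] and Josz et al. [16] do prove boundedness, for gradient and momentum methods. They require a definable objective with bounded gradient trajectories, and sufficiently small steps.

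These results leave three questions about the method of [10].

- **Is a safeguard needed?** Since Raydan [24], global theorems for BB methods with a line search have usually forced the trial step into a fixed interval. Without a Lipschitz condition, the BB step can be arbitrarily small or large. We show that the method recovers from short steps by itself.
- **Is sufficient descent needed?** The experiments in [10] use a variable $\omega_k$ that can come arbitrarily close to $1$, and the theorem there does not cover them. We show that the BB step compensates for the loss of sufficient descent, whereas a general trial step does not.
- **Can both assumptions be dropped?** Neither holds for the matrix factorization objective that motivates [10]. We give a replacement that includes convex functions with a minimizer and products of any number of matrices. It guarantees convergence exactly when $\omega\le1/2$. For two factors, a second argument covers all $\omega_k\in[0,1)$.

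All three answers use one dichotomy. At each iteration, either the direction is a good descent direction, or the BB rule makes the step shorter than the previous one by a fixed factor. Section 2 states the results and Section 3 applies them. The proofs are in the appendices.

## 2 An improved global convergence theorem

This section fixes the three ingredients of the method and states the convergence results. The complete method is Algorithm 1 in Appendix A. We assume that $g_k\ne0$ for all $k$, since otherwise it stops at a stationary point.

### 2.1 The non-monotone parameter $\eta_k$

We allow any $\eta_k\in[0,\bar\eta]$ with $\bar\eta<1$. The rule of [10],
$$\eta_k=0.95\sin\Big(\frac{\pi\|g_k\|}{1+2\|g_k\|}\Big)+0.01,$$
satisfies this with $\bar\eta=0.96$.

### 2.2 The step size $\alpha_k$

Let $s_k=x_k-x_{k-1}$ and $y_k=g_k-g_{k-1}$. When $s_k^Ty_k>0$, the composite step is
$$\alpha_k^{\rm CBB}=\mu_k\alpha_k^{(1)}+(1-\mu_k)\alpha_k^{(2)},\qquad \alpha_k^{(1)}=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \alpha_k^{(2)}=\frac{s_k^Ty_k}{y_k^Ty_k},$$
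where
$$\mu_k=\frac{K_2}{K_1+K_2},\qquad K_1=\|\alpha_k^{(1)}y_k-s_k\|^2,\qquad K_2=\|s_k/\alpha_k^{(2)}-y_k\|^2.$$
If $K_1=K_2=0$, the two BB steps coincide and we use their common value.

The cases $k=0$ and $s_k^Ty_k\le0$ are not specified in [10], and we use a fixed default $\hat\alpha>0$ for them. The trial step is thus
$$\bar\alpha_k=\begin{cases}\min\{\alpha_k^{\rm CBB},\alpha_{\max}\},&k\ge1\text{ and }s_k^Ty_k>0,\\ \hat\alpha,&\text{otherwise},\end{cases}\tag{4}$$
with $\hat\alpha\le\alpha_{\max}\le\infty$. There is no lower safeguard, and $\alpha_{\max}=\infty$ means that there is no upper one. For a fixed $\rho\in(0,1)$, the step $\alpha_k$ is the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that satisfies (3). We put $\lambda_0=\min\{1,\hat\alpha\}$.

### 2.3 Conjugate gradient parameter

We take
$$\beta_k=\omega_k\frac{\|g_k\|}{\|d_{k-1}\|},\qquad \omega_k\in[0,1),\tag{5}$$
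and set $\omega_0=0$. The theorem of [10] has a constant $\omega_k$, while the experiments there use
$$\omega_k=\begin{cases}0.001,&w_k=0,\\ w_k,&0<w_k<1,\\ 0.999,&w_k\ge1,\end{cases}\qquad w_k=\frac{|g_k^Td_{k-1}|}{-g_{k-1}^Td_{k-1}}.\tag{6}$$

Throughout the paper,
$$\ell_k=\|x_{k+1}-x_k\|,\qquad \delta_k=-\alpha_kg_k^Td_k,\qquad \tau_k=\frac{\|d_k\|}{\|g_k\|}.$$
We call an index $k$ *regular* if $\tau_k\ge3/5$, and a *reversal* otherwise. The index $0$ is regular. A *block* consists of a regular index and the run of reversals that follows it, which may be empty or infinite.

**Lemma 2.1.** *Every $d_k$ is a descent direction, $1-\omega_k\le\tau_k\le1+\omega_k$, and*
$$-g_k^Td_k\ge\tfrac12\|d_k\|^2,\qquad \delta_k\ge\tfrac12\tau_k\|g_k\|\ell_k,\qquad \ell_k^2\le2\alpha_k\delta_k.\tag{7}$$
*If $k$ is a reversal, then*
$$\|g_k\|\le\tfrac54\|y_k\|,\qquad \ell_k\le\tfrac54\tau_k\ell_{k-1}\le\tfrac34\ell_{k-1}.\tag{8}$$
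*In particular, a block starting at $k$ has total length at most $4\ell_k$.*

### 2.4 Global convergence

Let $\mathcal L=\{x:f(x)\le f_0\}$. The two assumptions of [10] are the following.

**H1.** The set $\mathcal L$ is bounded.

**H2.** The gradient is $L$-Lipschitz on an open convex set containing $\mathcal L$.

We also use three other conditions.

**H2′.** For every $\epsilon>0$ there is $r>0$ such that $\|g(x')-g(x)\|\le\epsilon(1+\|g(x)\|)$ whenever $x,x'\in\mathcal L$ and $\|x'-x\|\le r$.

**H3.** There are finitely many functions $V_i:\mathbb R^n\to\mathbb R$ with Lipschitz gradients such that $\nabla V_i^Tg\ge0$ on $\mathcal L$, and the set $\{x\in\mathcal L:\max_iV_i(x)\le a\}$ is bounded for every $a\in\mathbb R$.

**H4.** The iterates lie in a set $S$ with the following property. For every $a\in\mathbb R$ there are $c,\epsilon>0$ and $\theta\in[1/2,1)$ such that
$$(1+\|x\|)\,\|g(x)\|\ge c\,(f(x)-a)^\theta\qquad\text{whenever }x\in S,\ 0<f(x)-a\le\epsilon.$$

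Condition H2′ follows from uniform continuity of $g$ on $\mathcal L$, and hence from H2. Condition H3 says that the $V_i$ do not increase along the gradient flow and that they confine it. It contains H1 as the case $V_1=0$, and it asks for no smoothness of $f$ beyond $C^1$. Condition H4 is the Łojasiewicz inequality [22], weakened by the weight used in the study of critical values at infinity [19].

**Theorem 2.2.** *Let $f$ be continuously differentiable and bounded below. Run Algorithm 1 with any $\omega_k\in[0,1)$ and any $\alpha_{\max}\le\infty$.*

*(a) We have $\liminf\|g_k\|=0$.*

*(b) If the iterates are bounded, in particular under H1, then $\lim\|g_k\|=0$.*

*(c) Suppose that $\sup\omega_k<1$, or that $\omega_k$ is given by (6), or that $\alpha_{\max}<\infty$. Then H2′ implies $\lim\|g_k\|=0$, and H2 implies $\sum\|g_k\|^2<\infty$.*

*(d) If $\sup\omega_k<1$ and $g$ is Hölder continuous on $\mathcal L$ with exponent $\nu\in(0,1]$, then $\sum\|g_k\|^{1+1/\nu}<\infty$.*

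By dominated convergence, $\sum\|g_k\|^p<\infty$ implies that the total number of indices with $\|g_k\|>\epsilon$ is $o(\epsilon^{-p})$. The exponent in (d) is the usual one for Hölder gradients [6], and the method does not need to know $\nu$.

The next two theorems assume neither H1 nor H2.

**Theorem 2.3.** *Let $\alpha_{\max}<\infty$.*

*(a) If H3 holds and $\omega_k\le1/2$ for all $k$, then the iterates are bounded and $\lim\|g_k\|=0$.*

*(b) Fix a constant $\omega\in(1/2,1)$ and any values of the other parameters. There are a non-negative $f\in C^\infty(\mathbb R^2)$ and a point $x_0$ such that H3 holds, but $\|x_k\|\to\infty$ and $\limsup\|g_k\|=\infty$.*

**Theorem 2.4.** *Let $\alpha_{\max}<\infty$ and let $\omega_k\in[0,1)$ be arbitrary. Under H4, we have $\sum\ell_k<\infty$, and $x_k$ converges to a stationary point.*

In both theorems $\alpha_{\max}$ may be arbitrarily large, independently of $f$ and $x_0$.

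Two lemmas carry the main arguments. The first replaces the uniform lower bound on $\alpha_k$ used in [10], which is not available without H2.

**Lemma 2.5.** *Suppose that $r>0$ and that $\|g(x)-g_k\|\le\frac{1-\gamma}{10}\|g_k\|$ for all $x\in\mathcal L$ with $\|x-x_k\|\le r$. Then there is $j\ge k$ with*
$$\|g_j\|\ge0.9\|g_k\|\qquad\text{and}\qquad \ell_j\ge\min\{\rho r/4,\ \lambda_0\|g_k\|/2\}.$$

The second shows that the method nearly preserves the Lyapunov functions of the gradient flow. For steepest descent this is the quasi-Fejér argument of [5, 18]. Here the CG term contributes an error of first order in the step length, so a further argument is needed.

**Lemma 2.6.** *Let $\alpha_{\max}<\infty$ and $\omega_k\le1/2$. If $V$ has a $\Lambda$-Lipschitz gradient and $\nabla V^Tg\ge0$ on $\mathcal L$, then*
$$\sum_k\max\{0,V(x_{k+1})-V(x_k)\}\le200\,\Lambda\,\alpha_{\max}\sum_k\delta_k<\infty.$$

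## 3 Examples and applications

The results of this section are proved in Appendix B. The first shows that Theorem 2.2(a) and (b) depend on the BB rule, and do not follow from the line search alone.

**Proposition 3.1.** *Replace (4) by the sole requirement $\bar\alpha_k\ge1/2$. There are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying H1 and H2, together with trial steps and parameters $\omega_k\in[0,1)$, for which $\|g_k\|=1$ for all $k$.*

For convex functions, Lemma 2.6 gives a rate that involves neither the dimension nor the size of the level set.

**Corollary 3.2.** *Let $f$ be convex with a minimizer $x^*$, let $\alpha_{\max}<\infty$, and let $\omega_k\le1/2$. Then $x_k$ converges to a minimizer. If H2 also holds, then $f_k-f(x^*)\le C/k$ for $k\ge1$. The constant $C$ depends only on $L$, $\|x_0-x^*\|$, $f_0-f(x^*)$ and the parameters of the algorithm.*

We turn to factorization. Let $h$ be a $C^1$ function of a matrix whose sublevel sets are bounded, for example $h(X)=\frac12\|Y-X\|_F^2$. The non-negative factorization problem $\min_{W,H\ge0}h(WH)$ takes the form (1) after the substitution $W=A\circ A$, $H=B\circ B$, where $\circ$ is the entrywise product.

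**Corollary 3.3.** *Let $\alpha_{\max}<\infty$ and let $x_0$ be arbitrary.*

*(a) Let $f(W_1,\dots,W_J)=h(W_1\cdots W_J)$ and $\omega_k\le1/2$. Then the iterates are bounded and $\|g_k\|\to0$. If $h$ is real analytic, they converge and have finite length.*

*(b) Let $h$ be real analytic, and let $f(A,B)=h(AB)$ or $f(A,B)=h\big((A\circ A)(B\circ B)\big)$. For all $\omega_k\in[0,1)$, including (6), the iterates have finite length and converge to a stationary point of $f$.*

In the non-negative case, Algorithm 1 acts on $(A,B)$ jointly, unlike the alternating scheme in the experiments of [10]. Stationarity in $(A,B)$ gives the complementarity conditions for $(W,H)$. We do not claim the sign conditions on the multipliers.

## 4 Conclusion

The convergence theorem of [10] remains true under either one of its two assumptions. This holds for unsafeguarded BB steps and for the adaptive parameter used in the experiments there. With an arbitrary upper bound on the trial step, both assumptions can be replaced by H3 or by H4. Under H3, the admissible constant parameters are exactly $0\le\omega\le1/2$. We have not determined whether Corollary 3.3 remains true for $\alpha_{\max}=\infty$.

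## References

1. P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
2. M. Ahookhosh, K. Amini and M. R. Peyghami. A nonmonotone trust-region line search method for large-scale unconstrained optimization. *Appl. Math. Model.* 36, 2012.
3. B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11, 2022.
4. J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 1988.
5. R. Burachik, L. M. Graña Drummond, A. N. Iusem and B. F. Svaiter. Full convergence of the steepest descent method with inexact line searches. *Optimization* 32, 1995.
6. C. Cartis, N. I. M. Gould and Ph. L. Toint. Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients. *Optim. Methods Softw.* 32, 2017.
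7. C. Cartis, Ph. R. Sampaio and Ph. L. Toint. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization* 64, 2015.
8. Y.-H. Dai. On the nonmonotone line search. *J. Optim. Theory Appl.* 112, 2002.
9. S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
10. S. Fathi Hafshejani, D. Gaur, S. Hossain and R. Benkoczi. Barzilai and Borwein conjugate gradient method equipped with a non-monotone line search technique and its application on non-negative matrix factorization. arXiv:2109.05685.
11. G. N. Grapiglia and E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072.
12. S. Gratton, C.-K. Sim and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$. arXiv:2408.09124.
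13. L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* 23, 1986.
14. X. Jia and K. Wang. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. arXiv:2612.50481.
15. C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
16. C. Josz, L. Lai and X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. *SIAM J. Optim.* 33, 2023.
17. C. Kanzow and P. Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *J. Optim. Theory Appl.* 195, 2022.
18. K. C. Kiwiel and K. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. *J. Optim. Theory Appl.* 89, 1996.
19. K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56, 2000.
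20. T. Li and Z. Wan. New adaptive Barzilai–Borwein step size and its application in solving large-scale optimization problems. *ANZIAM J.* 61, 2019.
21. P. Liu, B. Mordukhovich and H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320.
22. S. Łojasiewicz. *Ensembles semi-analytiques.* IHÉS notes, 1965.
23. Y. Qian, T. Tao, S. Pan and H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385.
24. M. Raydan. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. *SIAM J. Optim.* 7, 1997.

## Appendix A

### A.1 Algorithm

**Algorithm 1** (the method of [10], with the trial step made explicit).

*Input:* $x_0\in\mathbb R^n$; $\gamma,\rho\in(0,1)$; $\bar\eta\in[0,1)$; an integer $N\ge0$; a finite $\hat\alpha>0$; and $\alpha_{\max}\in[\hat\alpha,\infty]$.

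For $k=0,1,2,\dots$, as long as $g_k\ne0$:

1. Compute $d_k$ from (2) and (5).
2. Choose $\eta_k\in[0,\bar\eta]$, and set $\alpha_k=\bar\alpha_k$ according to (4).
3. While (3) fails, replace $\alpha_k$ by $\rho\alpha_k$.
4. Set $x_{k+1}=x_k+\alpha_kd_k$.

### A.2 Convergence

Write $\hat d_k=d_k/\|d_k\|$. For $k\ge1$, let $c_k=g_k^T\hat d_{k-1}/\|g_k\|$. The definitions give
$$\tau_k^2=1-2\omega_kc_k+\omega_k^2,\qquad s_k^Ty_k=c_k\|g_k\|\ell_{k-1}+\delta_{k-1}.\tag{9}$$
If $s_k^Ty_k>0$, the Cauchy–Schwarz inequality gives $\alpha_k^{(2)}\le\alpha_k^{(1)}$, and therefore
$$\alpha_k\le\alpha_k^{(1)}=\frac{\ell_{k-1}^2}{c_k\|g_k\|\ell_{k-1}+\delta_{k-1}}.\tag{10}$$

**Proof of Lemma 2.1.** We have $\|d_k+g_k\|=\omega_k\|g_k\|<\|g_k\|$. This gives the bounds on $\tau_k$ and, after squaring, $0<\|d_k\|^2<-2g_k^Td_k$. Since $R_k\ge f_k$, the line search terminates. Multiplying by $\alpha_k$ and by $\alpha_k^2$ gives the rest of (7).

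Let $k$ be a reversal. By (9), $\tau_k<1$ forces $c_k>0$. Moreover, $\tau_k^2=1-c_k^2+(\omega_k-c_k)^2\ge1-c_k^2$, so $c_k>4/5$. Hence $s_k^Ty_k>\frac45\|g_k\|\ell_{k-1}$, which gives the first inequality in (8). By (10), $\alpha_k\|g_k\|\le\frac54\ell_{k-1}$, and multiplying by $\tau_k$ gives the second. The statement about blocks follows by summing a geometric series. ∎

We need two auxiliary lemmas. Put
$$M_k=\max_{\max\{0,k-N\}\le j\le k}f_j,\qquad q=N+1,\qquad \zeta=(1-\bar\eta)^q,\qquad \Delta=f_0-\inf f.$$
A decrease of $M_k$ over $q$ iterations is also the main tool of [14], where it comes from a local Lipschitz condition. Here it comes from $\bar\eta<1$.

**Lemma A.1.** *The sequence $M_k$ is non-increasing, all iterates lie in $\mathcal L$, and*
$$M_k-M_{k+q}\ge\zeta\,(M_k-f_k+\gamma\delta_k),\qquad \sum_k\delta_k\le\frac{q\Delta}{\gamma\zeta}.\tag{11}$$

**Proof.** By (3),
$$f_{j+1}\le\bar\eta M_j+(1-\bar\eta)f_j-\gamma\delta_j\le M_j.$$
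Thus $M_{j+1}\le M_j\le f_0$, which proves the first two claims. For $j\ge k$, the same inequality and $M_j\le M_k$ give
$$M_k-f_{j+1}\ge(1-\bar\eta)(M_k-f_j)+\gamma\delta_j.$$
By induction, $M_k-f_{k+i}\ge(1-\bar\eta)^i(M_k-f_k+\gamma\delta_k)$ for $i\ge1$. Since $M_{k+q}=\max_{1\le i\le q}f_{k+i}$, the first inequality in (11) follows. Summing it over $k$ gives the second. ∎

**Lemma A.2.** *For every $k$, at least one of the following holds.*

*(i) $\alpha_k\ge\lambda_0$.*

*(ii) $k\ge1$, $y_k\neq0$ and $\alpha_k\ge\ell_{k-1}/\|y_k\|$.*

*(iii) There is $\xi\in\mathcal L$ with $\|\xi-x_k\|\le\ell_k/\rho$ and $\|g(\xi)-g_k\|\ge\frac12(1-\gamma)\|d_k\|$.*

**Proof.** Suppose that $s_k^Ty_k>0$. Let $t=\|y_k\|/\|s_k\|$, and let $c\in(0,1]$ be the cosine of the angle between $s_k$ and $y_k$. Then
$$\alpha_k^{(1)}=\frac1{tc},\qquad \alpha_k^{(2)}=\frac ct,\qquad K_1=\|s_k\|^2(c^{-2}-1),\qquad K_2=t^2K_1.$$
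Consequently, also in the case $c=1$,
$$\alpha_k^{\rm CBB}=\frac{t/c+c/t}{1+t^2}.\tag{12}$$
If $t\le1$, this is at least $2/(1+t^2)\ge1$. If $t\ge1$, the numerator is at least $t+1/t$, so the quotient is at least $1/t$. By (4), either (i) or (ii) therefore holds whenever the trial step is accepted.

Otherwise the step $\alpha_k/\rho$ was rejected. Put $\psi(\alpha)=f(x_k+\alpha d_k)-f_k-\gamma\alpha g_k^Td_k$. Then $\psi(0)=0$ and $\psi'(0)<0$, while $\psi(\alpha_k/\rho)>0$ because $R_k\ge f_k$. So $\psi$ attains a negative minimum over $[0,\alpha_k/\rho]$ at an interior point $\alpha'$. The point $\xi=x_k+\alpha'd_k$ lies in $\mathcal L$, and $\psi'(\alpha')=0$ gives
$$(g(\xi)-g_k)^Td_k=-(1-\gamma)g_k^Td_k\ge\tfrac12(1-\gamma)\|d_k\|^2.$$
This proves (iii). ∎

**Proof of Lemma 2.5.** Let $r'=\min\{\rho r/4,\lambda_0\|g_k\|/2\}$. Suppose that $j>k$ and that $x_{j-1}$ and $x_j$ are within distance $r/2$ of $x_k$. We claim that
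$$\ell_j\ge\min\{r',2\ell_{j-1}\}.\tag{13}$$

The hypothesis gives $\|g_j\|\ge0.9\|g_k\|$ and
$$\|g(x)-g_j\|\le\tfrac29(1-\gamma)\|g_j\|\qquad\text{for }x\in\mathcal L,\ \|x-x_k\|\le r.\tag{14}$$
In particular, $\|y_j\|\le\frac29\|g_j\|$. By (8), $j$ is regular, so $\|d_j\|\ge\frac35\|g_j\|$. Now apply Lemma A.2 at $j$.

- In case (i), $\ell_j\ge0.54\,\lambda_0\|g_k\|\ge r'$.
- In case (ii), $\ell_j\ge\frac35\cdot\frac92\,\ell_{j-1}\ge2\ell_{j-1}$.
- In case (iii), $\|g(\xi)-g_j\|\ge\frac3{10}(1-\gamma)\|g_j\|$. By (14), $\|\xi-x_k\|>r$, and hence $\ell_j\ge\rho r/2\ge r'$.

This proves (13).

Starting from $k$, induction on (13) shows that the lengths at least double for as long as they stay below $r'$. Their sum is then less than $2r'\le r/2$, so (13) applies at the next index too. Since $\ell_k>0$, there is a first $j\ge k$ with $\ell_j\ge r'$. It satisfies $\|x_j-x_k\|\le r/2$, and so $\|g_j\|\ge0.9\|g_k\|$. ∎

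**Proof of Lemma 2.6.** Put $b_k=\omega_k/\tau_k$. Since $\omega_k\le1/2\le\tau_k$, we always have $b_k\le1$. At a regular index we have $b_k\le5/6$.

Let $v_k=\max\{0,\nabla V(x_k)^T\hat d_k\}$. From
$$\hat d_k=-\frac{g_k}{\|d_k\|}+b_k\hat d_{k-1}$$
and $\nabla V(x_k)^Tg_k\ge0$, we obtain $v_0=0$ and $v_k\le b_k(v_{k-1}+\Lambda\ell_{k-1})$. Hence
$$v_k\le\Lambda\sum_{j<k}b_{j+1}\cdots b_k\,\ell_j.$$

Number the blocks consecutively, and let $T_i$ be the total length of block $i$. If $j$ lies in block $i'$ and $k>j$ lies in block $i$, then $i-i'$ of the indices $j+1,\dots,k$ are regular. Therefore
$$\sum_kv_k\ell_k\le\Lambda\sum_{i'\le i}\Big(\frac56\Big)^{i-i'}T_{i'}T_i\le6\Lambda\sum_iT_i^2\le96\Lambda\sum_k\ell_k^2.$$
The second inequality uses $2T_{i'}T_i\le T_{i'}^2+T_i^2$, and the third uses Lemma 2.1.

Finally, $V(x_{k+1})-V(x_k)\le v_k\ell_k+\frac\Lambda2\ell_k^2$, and $\ell_k^2\le2\alpha_{\max}\delta_k$ by (7). This gives the stated bound, which is finite by (11). ∎

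**Proof of Theorem 2.2.** Consider the following property:
$$\text{for every }e>0,\text{ only finitely many }j\text{ satisfy both }\|g_j\|\ge e\text{ and }\ell_j\ge e.\tag{15}$$

*Step 1: (15) holds in the settings of (b) and (c).* By (11), $\delta_j\to0$.

Suppose that the iterates are bounded, and let $D=\sup\ell_j$. By (7), a regular index satisfies $\|g_j\|\ell_j\le\frac{10}3\delta_j$. By (8) and (7), a reversal satisfies
$$\|g_j\|\ell_j^2\le\tfrac54D\,\tau_j\|g_j\|\ell_j\le\tfrac52D\,\delta_j.$$
Thus (15) holds.

If $\alpha_{\max}<\infty$, then $\ell_j\to0$ by (7). If $\sup\omega_j<1$, then $\inf\tau_j>0$, and (7) gives $\|g_j\|\ell_j\to0$.

Under rule (6), the last argument applies to all indices with $\tau_j\ge0.001$. If $\tau_j<0.001$, then $j$ is a reversal and $\omega_j>0.999$, so $w_j<1$. This means that $c_j\|g_j\|\ell_{j-1}<\delta_{j-1}$. Since $c_j>4/5$, we obtain
$$\|g_j\|\ell_j\le\|g_j\|\ell_{j-1}\le\tfrac54\delta_{j-1}.\tag{16}$$
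So (15) holds in this case too.

*Step 2: the limits in (b) and (c).* Suppose that $\|g_k\|\ge\epsilon>0$ for infinitely many $k$. A single $r>0$ then satisfies the hypothesis of Lemma 2.5 for all these $k$. In (b), this follows from uniform continuity of $g$ on bounded sets. In (c), it follows from H2′ and $1+\|g_k\|\le(1+1/\epsilon)\|g_k\|$.

The lemma yields arbitrarily large $j$ with $\|g_j\|\ge0.9\epsilon$ and $\ell_j\ge\min\{\rho r/4,\lambda_0\epsilon/2\}$. This contradicts (15).

*Step 3: part (a).* If (a) fails, then $\inf\|g_k\|>0$. By (7) and (11), the lengths of the regular steps have a finite sum. By Lemma 2.1, so do the lengths of all steps. The iterates are then bounded, and (b) gives a contradiction.

*Step 4: the sum in (c).* Under H2, Lemma A.2 gives
$$\alpha_k\ge\lambda:=\min\Big\{\lambda_0,\frac{\rho(1-\gamma)}{2L}\Big\}.\tag{17}$$
By (7), $\delta_k\ge\frac12\lambda\tau_k^2\|g_k\|^2$. Hence $\|g_k\|^2$ is summable over any set of indices on which $\tau_k$ is bounded away from zero. This settles the case $\sup\omega_k<1$.

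In the other two cases it remains to treat the indices with $\tau_k<0.001$. These are reversals, so $\|g_k\|\le\frac54L\ell_{k-1}$ by (8). Under rule (6), inequality (16) gives $\|g_k\|^2\le\frac{25}{16}L\delta_{k-1}$. If $\alpha_{\max}<\infty$, then (7) gives $\|g_k\|^2\le\frac{25}8L^2\alpha_{\max}\delta_{k-1}$. Both bounds are summable.

*Step 5: part (d).* Let $L$ now denote a Hölder constant. Put $\tau=1-\sup\omega_k$ and $\Gamma=\sup\|g_k\|$, which is finite by (c). We show by induction that, for a sufficiently small $a>0$,
$$\ell_k\ge a\|g_k\|^{1/\nu}\qquad\text{for all }k.\tag{18}$$

In case (i) of Lemma A.2, $\ell_k\ge\lambda_0\tau\Gamma^{1-1/\nu}\|g_k\|^{1/\nu}$. In case (iii), $L(\ell_k/\rho)^\nu\ge\frac12(1-\gamma)\tau\|g_k\|$. Both give (18) for small $a$, and one of them applies at $k=0$.

In case (ii), take $La^\nu\le1$. The induction hypothesis gives
$$\|g_k\|\le\|g_{k-1}\|+L\ell_{k-1}^\nu\le2a^{-\nu}\ell_{k-1}^\nu.$$
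Consequently,
$$\ell_k\ge\frac\tau L\|g_k\|\ell_{k-1}^{1-\nu}\ge\frac\tau L\,2^{1-1/\nu}a^{1-\nu}\|g_k\|^{1/\nu}.$$
This gives (18) provided that $La^\nu\le\tau2^{1-1/\nu}$.

By (7) and (18), $\delta_k\ge\frac12\tau a\|g_k\|^{1+1/\nu}$, and (11) completes the proof. ∎

**Remark.** When $\sup\omega_k<1$, inequality (7) bounds $\|g_k\|\ell_k$ by a multiple of $\delta_k$ at every index, so the upper bound (10) is not needed. Theorem 2.2 then also holds for arbitrary trial steps bounded below by a positive constant, with that constant in place of $\lambda_0$. It therefore contains the theorem of [10] under that reading of the algorithm as well.

**Proof of Theorem 2.3(a).** By Lemma 2.6, each sequence $V_i(x_k)$ is bounded above. The iterates lie in $\mathcal L$, so H3 shows that they are bounded. Theorem 2.2(b) now applies. ∎

Part (b) is proved in Appendix B.1.

**Proof of Theorem 2.4.** We adapt the length argument of Łojasiewicz, in the discrete form of Absil et al. [1]. Let $a=\lim M_k$ and $E_k=M_k-a$. By (11), $E_k>0$. Take $c,\epsilon,\theta$ from H4, and consider a regular index $k$ so large that $E_k\le\min\{1,\epsilon\}$. Below, $C$ denotes constants independent of $k$.

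If $f_k-a\ge E_k/2$, then (7), (11) and H4 give
$$\frac{\ell_k}{1+\|x_k\|}\le\frac{10\,\delta_k}{3(1+\|x_k\|)\|g_k\|}\le C\,\frac{E_k-E_{k+q}}{E_k^\theta}.$$

Otherwise $M_k-f_k>E_k/2$, and (11) gives $E_k-E_{k+q}\ge\zeta E_k/2$. Also $\ell_k^2\le2\alpha_{\max}\delta_k\le CE_k$. Hence
$$\ell_k\le C\,\frac{E_k-E_{k+q}}{E_k^{1/2}}\le C\,\frac{E_k-E_{k+q}}{E_k^\theta}.$$

By concavity, $(1-\theta)(E_k-E_{k+q})E_k^{-\theta}\le E_k^{1-\theta}-E_{k+q}^{1-\theta}$, and the right side is summable. Therefore
$$\sum_{k\text{ regular}}\frac{\ell_k}{1+\|x_k\|}<\infty.\tag{19}$$

By Lemma 2.1, the quantity $1+\|x\|$ grows by a factor of at most $1+4\ell_k/(1+\|x_k\|)$ during the block starting at $k$. The product of these factors is finite by (19), so the iterates are bounded. Then (19) and Lemma 2.1 give $\sum\ell_k<\infty$. The limit is stationary by Theorem 2.2(b). ∎

## Appendix B

### B.1 Failure above $\omega=1/2$

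**Proof of Theorem 2.3(b).** Write $x=(u,z)$ and $e_1=(1,0)$. We first construct points $x_k=(u_k,z_k)$ and vectors $g_k$ that obey (2), (4) and (5) with $\alpha_k=\bar\alpha_k$. We then interpolate them. All gradients after the first will be horizontal, and the CG term alone will carry the iterates upward.

*Step 1: the directions.* Take $x_0=(1-\hat\alpha,-\hat\alpha/2)$ and $g_0=(-1,-1)$, so that $x_1=(1,\hat\alpha/2)$. For $k\ge1$, take $g_k=-\sigma_kG_ke_1$ with $\sigma_k=\pm1$ and $G_k>0$. Put $\sigma_0=1$. Since $d_k=G_k(\sigma_ke_1+\omega\hat d_{k-1})$, we have
$$\hat d_k=\Big(\sigma_k\sqrt{1-p_k^2},\ p_k\Big),\qquad p_0=\frac1{\sqrt2},\qquad p_k=\frac{\omega}{\tau_k}\,p_{k-1}\in(0,1).$$
The numbers $p_k$, $\tau_k$ and $c_k$ depend on the signs only. Since $\omega/(1+\omega)>1/3$, we always have $p_k\ge p_{k-1}/3$.

Call $k$ a *turn* if $\sigma_k=-\sigma_{k-1}$. At a turn, $c_k=\sqrt{1-p_{k-1}^2}>0$. Because $\omega>1/2$, we can fix $p_*\in(0,1)$ with $2\omega\sqrt{1-p_*^2}>1$. At a turn with $p_{k-1}\le p_*$, equation (9) gives
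$$\tau_k^2\le\omega^2-\Big(2\omega\sqrt{1-p_*^2}-1\Big).$$
The ratio $p_k/p_{k-1}$ is then at least a fixed number greater than $1$. Thus repeated turns always lead to an index with $p_k>p_*$.

We divide the indices $k\ge1$ into consecutive stages $m=1,2,\dots$, and let $k_m$ be the first index of stage $m$. The signs in stage $m$ are chosen as follows.

1. Make three turns, and continue turning until $p_k>p_*$.
2. Make one more turn if it is needed to obtain the sign $(-1)^m$.
3. End the stage with one index $j_m$ at which the sign is kept.

Then $\sigma_{j_m}=(-1)^m$ and $p_{j_m}\ge p_*/9$.

*Step 2: the magnitudes.* We arrange inductively that $u_{k_m}=(-1)^{m-1}/m$ and that $u_1,u_2,\dots$ are distinct. The first condition holds for $m=1$. At a turn we have $s_k^Ty_k>0$, and (10) gives
$$\ell_k\le2\min\Big\{\frac{G_k\ell_{k-1}^2}{\delta_{k-1}},\ \frac{\ell_{k-1}}{c_k}\Big\}.\tag{20}$$

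By the first bound, a small $G_{k_m}$ makes $\ell_{k_m}$ as small as we wish. By the second, it also makes $\ell_{k_m+1}$ as small as we wish, whatever the value of $G_{k_m+1}$. We take $G_{k_m+1}\in[m,m+1]$. At all other turns of the stage we successively take $G_k\le\min\{1,1/(2m\hat\alpha)\}$ so small that the turns of the stage have total length at most $1/(10m^3)$.

These choices can keep the abscissae distinct. Every step changes $u$, so a sufficiently short step produces a new abscissa. At $k=k_m+1$, formula (12) applies with $c=c_k$ and $t=(G_k+G_{k-1})/\ell_{k-1}$. It shows that $G_k\alpha_k^{\rm CBB}$ is a rational function of $G_k$ that vanishes at $0$ and is positive for $G_k>0$. Hence $\ell_k=\tau_kG_k\min\{\alpha_k^{\rm CBB},\alpha_{\max}\}$ takes each value only finitely often. We need only avoid finitely many points of $[m,m+1]$.

Now let $j=j_m$. The target $(-1)^m/(m+1)$ lies in direction $\sigma_j$ from $u_j$, at a distance $D_m\in[1/m,3/m]$. Put
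$$G_j=\frac{D_m}{\hat\alpha\big(1+\omega\sqrt{1-p_{j-1}^2}\big)}.$$
Then $G_j\ge1/(2m\hat\alpha)\ge G_{j-1}$. Since $\sigma_j=\sigma_{j-1}$, this gives $s_j^Ty_j\le0$. So $\alpha_j=\hat\alpha$, and $u_{j+1}$ equals the target. This abscissa is new, because those of any stage $i\le m$ have modulus at least $1/i-1/(10i^3)>1/(m+1)$.

The last step of stage $m$ satisfies
$$\delta_j=G_jD_m\le\frac9{\hat\alpha m^2},\qquad z_{j+1}-z_j=p_j\ell_j\ge\frac{p_*}{9m}.$$
The turns of the stage contribute at most $(m+1)/(10m^3)$ to $\sum\delta_k$. We conclude that
$$\sum_k\delta_k<\infty,\qquad z_k\uparrow\infty,\qquad \limsup\|g_k\|=\infty.$$
The numbers $u_k$, $k\ge1$, are distinct, non-zero and tend to $0$. Each of them is therefore isolated from the others.

*Step 3: the function.* Put $F_k=\sum_{j\ge k}\delta_j>0$. Choose non-negative $C^\infty$ functions of one variable as follows.

- For $k\ge0$, let $\phi_k(u_k)=F_k$ and $\phi_k'(u_k)=g_k^Te_1$. For $k\ge1$, let the support of $\phi_k$ contain no $u_j$ with $j\ge1$, $j\ne k$.
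- For $k\ge1$, let $\chi_k$ be non-decreasing, equal to $0$ for $z\le z_k/2$ and to $1$ for $z\ge z_k$.
- Let $\chi_0$ be non-increasing and equal to $0$ for $z\ge0$, with $\chi_0(z_0)=1$ and $\chi_0'(z_0)=-1/F_0$.
- Let $\psi$ vanish on an open interval containing all $u_k$, with $\psi(u)\to\infty$ as $|u|\to\infty$.

Define
$$f(u,z)=\psi(u)+\sum_{k\ge0}\phi_k(u)\chi_k(z).$$
The sum is locally finite because $z_k\to\infty$. So $f$ is non-negative and of class $C^\infty$, with $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$.

Since $F_{k+1}=F_k-\delta_k\le R_k-\gamma\delta_k$, every trial step is accepted. Algorithm 1 therefore generates the sequence that we constructed.

Finally, $z\,\partial_zf\ge0$ everywhere and $f\ge\psi(u)$. Hence H3 holds with the single function $V=z^2/2$. ∎

### B.2 Failure for general trial steps

**Proof of Proposition 3.1.** Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. The points $P_k=i^{k-1}-i^k$ run cyclically through the corners of a square. Put
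$$t_k=\tfrac1{100}\big(\tfrac23\big)^k,\qquad x_1=P_1+9t_1,\qquad x_0=x_1-e^{it_0}.$$
The point $x_0$ lies outside the four closed discs of radius $1/4$ about the corners. Choose $f\in C^\infty$ such that:

- $f(x)=\langle i^{k-1},x\rangle-1$ on the disc about $P_k$;
- $f(x_0)=2$ and $g(x_0)=-e^{it_0}$;
- $f(x)=\|x\|^2$ outside a large disc.

Then H1 and H2 hold. The trial step $1$ is accepted at $x_0$ and leads to $x_1$.

Assume inductively, for some $k\ge1$, that
$$\|x_k-P_k\|\le18t_0,\qquad f_k=9t_k,\qquad \hat d_{k-1}=i^{k-1}e^{it_{k-1}}.$$
Then $g_k=i^{k-1}$ and $d_k=i^{k-1}(\omega_ke^{it_{k-1}}-1)$. As $\omega_k$ moves from $0$ to $1$, the argument of the bracket moves continuously from $\pi$ to $\pi/2+t_{k-1}/2$. Since $t_k>t_{k-1}/2$, some $\omega_k\in(0,1)$ gives $\hat d_k=i^ke^{it_k}$.

Choose the trial step so that $\langle i^k,x_{k+1}\rangle=1+9t_{k+1}$. Since $\langle i^k,P_k\rangle=-1$, we have $1\le\ell_k\le3$. The trial step $\ell_k/\|d_k\|$ is thus at least $1/2$.

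The components of $x_{k+1}-P_{k+1}$ along $i^k$ and $i^{k-1}$ are $9t_{k+1}$ and $9t_k-\ell_k\sin t_k$. Both lie in $[0,9t_0]$. Hence $\|x_{k+1}-P_{k+1}\|\le18t_0$ and $f_{k+1}=9t_{k+1}$. The step is accepted because
$$f_k-f_{k+1}=3t_k\ge\ell_k\sin t_k=\delta_k.$$
This completes the induction, and $\|g_k\|=1$ for all $k$. ∎

### B.3 Convex problems

**Proof of Corollary 3.2.** By convexity, $V(x)=\frac12\|x-x^*\|^2$ satisfies H3. By Theorem 2.3(a), the iterates have an accumulation point $\bar x$, and it is a minimizer. Lemma 2.6, applied to $\frac12\|x-\bar x\|^2$, shows that $\|x_k-\bar x\|$ converges. Its limit must be $0$.

Lemma 2.6 and (11) also give
$$\|x_k-x^*\|^2\le D^2:=\|x_0-x^*\|^2+\frac{400\,\alpha_{\max}\,q\Delta}{\gamma\zeta}.$$
Under H2, we combine (17), the bound $-g_k^Td_k\ge(1-\omega_k)\|g_k\|^2$ and convexity to obtain
$$\delta_k\ge\frac\lambda2\|g_k\|^2\ge\frac{\lambda}{2D^2}\big(f_k-f(x^*)\big)^2.$$
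Moreover, $M_k-f_k\ge(M_k-f_k)^2/\Delta$. With $E_k=M_k-f(x^*)>0$, inequality (11) therefore gives
$$E_k-E_{k+q}\ge cE_k^2,\qquad c=\frac\zeta2\min\Big\{\frac1\Delta,\frac{\gamma\lambda}{2D^2}\Big\}.$$
Thus $1/E_{k+q}\ge1/E_k+c$, and
$$f_k-f(x^*)\le E_k\le\big(1/\Delta+c\lfloor k/q\rfloor\big)^{-1}.$$
This is the stated rate. ∎

### B.4 Matrix factorization and non-negative matrix factorization

We use the Łojasiewicz inequality [22] in the following form. If $f$ is real analytic near $\bar x$, there are $c>0$ and $\theta\in[1/2,1)$ such that $\|g(x)\|\ge c|f(x)-f(\bar x)|^\theta$ in a neighbourhood of $\bar x$.

Let $f$ be real analytic, $K$ compact and $a\in\mathbb R$. Covering $K\cap\{f=a\}$ by finitely many such neighbourhoods gives $c,\epsilon>0$ and $\theta\in[1/2,1)$ with
$$\|g(x)\|\ge c\,|f(x)-a|^\theta\qquad\text{whenever }x\in K,\ |f(x)-a|\le\epsilon.\tag{21}$$

**Proof of Corollary 3.3(a).** We verify H3 with the known conservation laws of the gradient flow [3, 9]. For a symmetric matrix $Q$, the function $f$ is unchanged by
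$$(W_i,W_{i+1})\mapsto(W_ie^{tQ},e^{-tQ}W_{i+1}).$$
Differentiating at $t=0$ gives $\nabla V^Tg=0$ for the quadratic function
$$V=\tfrac12\operatorname{tr}\big(Q\,(W_i^TW_i-W_{i+1}W_{i+1}^T)\big).$$
For each $i<J$, let $Q$ run through a basis of the symmetric matrices and their negatives. On a set $\{x\in\mathcal L:\max V\le a\}$, the product $W_1\cdots W_J$ and all differences $W_i^TW_i-W_{i+1}W_{i+1}^T$ are bounded.

Suppose that this set contains a sequence whose norms tend to infinity. Dividing by the norms and passing to a subsequence, we obtain a non-zero tuple with
$$P:=W_1\cdots W_J=0,\qquad W_i^TW_i=W_{i+1}W_{i+1}^T\quad(i<J).$$
The latter equations imply that $PP^T=(W_1W_1^T)^J$ and that all factors have the same Frobenius norm. Hence all factors vanish, a contradiction.

So H3 holds and Theorem 2.3(a) applies. If $h$ is analytic, (21) gives H4 on a compact set containing the iterates, and Theorem 2.4 applies. ∎

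**Proof of Corollary 3.3(b).** We verify H4 with $S=\mathcal L$. Let $x=(A,B)\in\mathcal L$ and $R=1+\|x\|$. Denote the columns of $A$ by $A_i$ and the rows of $B$ by $B_i$. For the first and the second objective, respectively, put
$$G=(A^TA+R^{-2}I)^{1/2},\qquad G=\operatorname{diag}\big((\|A_i\|^2+R^{-2})^{1/2}\big).$$
In both cases the spectral norms of $G$ and $G^{-1}$ are at most $R$. Let $\bar x=(AG^{-1},GB)$.

For this fixed $G$, the linear map $(A',B')\mapsto(A'G^{-1},GB')$ leaves $f$ unchanged. Hence
$$f(\bar x)=f(x),\qquad \nabla_Af(\bar x)=\nabla_Af(x)\,G,\qquad \nabla_Bf(\bar x)=G^{-1}\nabla_Bf(x).$$
It follows that $\|g(\bar x)\|\le R\|g(x)\|$.

Next, $\bar x$ lies in a compact set $K$ independent of $x$. Indeed, every column of $AG^{-1}$ has norm at most $1$. For the first objective,
$$\|GB\|_F^2\le\|AB\|_F^2+1.$$
For the second,
$$\|GB\|_F^2\le\sum_i\|A_i\|^2\|B_i\|^2+1,$$
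and the sum on the right equals the sum of the entries of $(A\circ A)(B\circ B)$. Both bounds are uniform on $\mathcal L$, because the sublevel sets of $h$ are bounded.

Applying (21) at $\bar x$ gives
$$(1+\|x\|)\|g(x)\|\ge\|g(\bar x)\|\ge c\,|f(x)-a|^\theta\qquad\text{whenever }|f(x)-a|\le\epsilon.$$
This is H4, and Theorem 2.4 completes the proof. ∎
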